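# Keeping the Inliers in Fully-Scalable k-Center: A Conditional k/ε Lower Bound and a √2 Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) gave a fully-scalable Massively Parallel Computation (MPC) algorithm for $k$-center with $z$ outliers in constant dimension. When the outliers are far from the inliers, it discards at most $\epsilon z$ true inliers and opens $k\,\mathrm{polylog}(n)/\epsilon$ centers. We show how far the number of centers can be reduced under this guarantee.

Our MPC lower bounds assume the one-versus-two-cycles conjecture and local space $n^\delta$ with $\delta<1/4$. For fixed $\epsilon\le 1/3$, an $o(\log n)$-round algorithm that meets the guarantee with high probability needs more than $k/(4\epsilon)$ centers. This holds in $\mathbb R^3$, with a unique and widely separated outlier set, and for approximation ratio up to $n$.

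Call an instance $\alpha$-stable if all its $\alpha$-approximate solutions have the same outliers. For separated instances of polynomial aspect ratio, we find a threshold at $\alpha=\sqrt2$. Above it, the outliers can be identified exactly in $O(1)$ rounds; below it, this takes $\Omega(\log n)$ rounds. For $2^{1/(T+1)}<\alpha<2^{1/T}$ with $T\ge2$, all inliers can be kept with $Tk$ centers in $O(1)$ rounds, and $o(\log n)$ rounds do not allow a smaller constant than $T$. The same thresholds hold for deterministic polynomial time in general metrics, unless P = NP.

## Introduction

The $(k,z)$-center problem asks for $k$ centers that cover all but $z$ of $n$ points with the smallest radius $r^*$. Charikar et al. (2001) gave a 3-approximation, and Chakrabarty, Goyal, and Krishnaswamy (2016) reached the optimal ratio 2. A user often cares as much about which points are discarded as about the radius, since a solution of small radius may throw away genuine clusters and keep noise.

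An MPC algorithm is fully scalable if it works with local space $n^\delta$ for every constant $\delta>0$. For $z=0$ in constant dimension, Bateni et al. (2021) and Coy, Czumaj, and Mishra (2023) gave such algorithms with $k(1+o(1))$ centers. Czumaj et al. (2025) obtained ratio arbitrarily close to 2 with $k$ centers in $O(1)$ rounds.

Wu et al. (2025) treat outliers. They assume that $z\ge k\,\mathrm{polylog}(n)/\epsilon$ and that every outlier is farther from every inlier than a multiple of $r^*$, the multiple being at least 4. They state ratio $O(\log^* n)$ in $O(\log\log n)$ rounds with $k\,\mathrm{polylog}(n)/\epsilon$ centers. Their central guarantee (their Lemma 15) is that at most $\epsilon z$ *inliers* are discarded, which is stronger than discarding $(1+\epsilon)z$ points in total. The factor $1/\epsilon$ in the number of centers comes from this guarantee, and we ask whether it is necessary.

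If many outlier sets are optimal, no algorithm can know which one is meant. The question is therefore most meaningful when the input determines its outliers, and we measure this by a form of approximation stability (Balcan, Blum, and Gupta 2013). The closest earlier results concern the whole clustering, and their threshold is 2. Balcan, Haghtalab, and White (2016) solve $k$-center under 2-perturbation resilience and prove hardness below 2. Chekuri and Gupta (2018) extend the positive result to outliers. That hardness has $z=0$, so it says nothing about identifying outliers. We know of no earlier computational lower bound on the number of centers needed to keep the inliers.

A superconstant unconditional MPC lower bound for a problem in P would separate NC¹ from P (Roughgarden, Vassilvitskii, and Wang 2018). As is usual, we rely on the one-versus-two-cycles conjecture (Yaroslavtsev and Vadapalli 2018; Ghaffari, Kuhn, and Uitto 2019; Nanongkai and Scquizzato 2020).

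### Our Contribution

An instance is *$\alpha$-stable* if all solutions of radius at most $\alpha r^*$ have the same outlier set $Z^*$. It is *$\sigma$-separated* if all inlier–outlier distances exceed $\sigma r^*$. A set of centers is *$(\rho,\epsilon)$-preserving* if at most $\epsilon z$ inliers are farther than $\rho r^*$ from it.

Our results come from one observation. An efficient algorithm can locate $r^*$ only within a factor 2. On a stable, separated instance, the true inlier set is visible on a whole range of radii of ratio $\alpha$. So about $\log_\alpha 2$ rival answers fit, and two fit only if $\alpha^2<2$. Our contributions are as follows.

- We construct stable, separated instances in which a hidden count decides which of $t$ groups consists of inliers.
- We show that an $o(\log n)$-round algorithm cannot rule out even one group, so it must spend centers on all of them.
- We give a constant-round algorithm that lists the rival answers and divides its centers among them at a matching cost.

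Throughout, $\epsilon\in[0,1)$ is fixed and
$$\varphi(x)=x\,\bigl(1-\epsilon(x-1)\bigr).$$

**Theorem 1.** *Assume Conjecture 5. Fix an integer $t\ge2$ and constants $\alpha>1$, $p\in(0,1]$, $\delta<1/4$ and $\kappa>0$ with $\alpha^t<2$ and $\kappa<p\,\varphi(t)$. Consider MPC algorithms with local space $O(n^\delta)$ and polynomial total space, on $\alpha$-stable, $n$-separated instances in $\mathbb R^3$.*

1. *Returning an $(n,\epsilon)$-preserving set of at most $\kappa k$ centers with probability $p$ takes $\Omega(\log n)$ rounds.*
2. *Returning $Z^*$ with probability $2/3$ takes $\Omega(\log n)$ rounds.*

*Both bounds hold even if $z=\Theta(k^2)$, the aspect ratio is polynomial, and a value $r\in[r^*,2r^*]$ is given.*

**Theorem 2.** *Fix $d$, $\delta\in(0,1)$, $\alpha>1$ and an integer $T\ge1$ with $\alpha^{T+1}>2$. On $\alpha$-stable, 4-separated instances in $\mathbb R^d$ of polynomial aspect ratio, a deterministic $O(1)$-round algorithm with local space $s=\Theta(n^\delta)$ and total space $\widetilde O(n)$ returns a $(4,\epsilon)$-preserving set of at most*
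$$k\max_{1\le x\le T}\varphi(x)+2^T\lceil k/\sqrt s\rceil$$
*centers. For $\epsilon=0$ it opens at most $Tk$. For $\alpha>\sqrt2$ it returns $Z^*$ and at most $k$ centers of radius at most $(2+\gamma)r^*$, for any fixed $\gamma>0$.*

**Theorem 3.** *In general metrics, the guarantees of Theorem 2 are achievable in polynomial time, with additive term $2^T$. Conversely, fix an integer $t\ge2$, $\alpha>1$ with $\alpha^t<2$, and $0<\kappa<\varphi(t)$. Unless P = NP, no deterministic polynomial-time algorithm returns $Z^*$, or an $(n,\epsilon)$-preserving set of at most $\kappa k$ centers, on all $\alpha$-stable, $n$-separated instances.*

To compare the bounds, let $2^{1/(T+1)}<\alpha<2^{1/T}$ with $T\ge 2$, and let $p\to1$. If $\epsilon(2T-1)\le1$, both bounds have leading term $\varphi(T)\,k$. Otherwise the upper bound has leading coefficient $(1+\epsilon)^2/(4\epsilon)$. For $\epsilon\le1/3$, taking $t$ to be the integer nearest to $(1+\epsilon)/(2\epsilon)$ gives
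$$\varphi(t)\ge\frac{(1+\epsilon)^2}{4\epsilon}-\frac\epsilon4=\frac1{4\epsilon}+\frac12 .$$

So, under the conjecture, the inlier guarantee of Wu et al. costs $\Omega(k/\epsilon)$ centers at any constant success probability, under their own assumptions. Proposition 14 shows that $O(k/\epsilon)$ centers suffice without stability, given $r^*$ within a factor 2.

## Preliminaries

Let $P$ be a set of $n$ points, with $k,z\ge1$ and $n>k+z$. A *solution* is a pair $(C,Z)$ of subsets of $P$ with $|C|\le k$ and $|Z|\le z$. Its radius is $\max_{p\in P\setminus Z}\mathrm{dist}(p,C)$, and $r^*>0$ is the least radius. Write $B(p,r)$ for the points of $P$ within distance $r$ of $p$, and $[m]=\{1,\dots,m\}$.

**Definition 4.** The instance is *$\alpha$-stable* if all solutions of radius at most $\alpha r^*$ have the same set $Z=Z^*$. Its *inliers* are $P_{opt}=P\setminus Z^*$. It is *$\sigma$-separated* if $\mathrm{dist}(P_{opt},Z^*)>\sigma r^*$. A set $C$ is *$(\rho,\epsilon)$-preserving* if $|\{p\in P_{opt}:\mathrm{dist}(p,C)>\rho r^*\}|\le\epsilon z$.

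Stability forces $|Z^*|=z$, since otherwise $Z^*$ could be enlarged. It also forces $P_{opt}$ to be exactly the set of points within $r^*$ of any optimal center set $C^*$. It places no condition on how the inliers are clustered.

**Computational Model.** Machines have $s$ words of $O(\log n)$ bits. In a round, each computes locally and then sends and receives $O(s)$ words. Coordinates have $O(\log n)$ bits. For $s=n^{\Omega(1)}$, sorting, prefix sums and broadcasting take $O(1)$ rounds (Goodrich, Sitchinava, and Zhang 2011). For the upper bounds, distinct points are at distance between 1 and a known $\Delta=\mathrm{poly}(n)$.

**Conjecture 5 (one versus two cycles).** Fix $\delta'<1$, local space $O(N^{\delta'})$ and polynomial total space. For all large even $N$, distinguishing one cycle on $N$ vertices from two cycles on $N/2$ vertices each, with high probability, takes $\Omega(\log N)$ rounds.

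**Remark 6.** Our lower bounds concern the identity of the discarded points. They do not apply to an algorithm that promises only to discard $(1+\epsilon)z$ points in total. In Theorem 1 the algorithm may place its centers anywhere in $\mathbb R^3$.

## Lower Bound for Keeping the Inliers

A hard instance has two parts. The *meter* always consists of inliers, and covering it takes a number of centers that is hard to compute. The *selector* has $t$ groups of equal size. Later groups need fewer centers but a larger radius, so the budget left by the meter decides which group is covered.

### The Selector

Fix $\beta$ with $\alpha<\beta<2^{1/t}$. Then fix $\eta>0$ so small that
$$\alpha(\beta^{j-1}+2\eta)<\beta^j-2\eta\quad(j\in[t]),\qquad \beta^t\le2-\eta,\qquad \beta^{t-1}+2\eta\le2(1-2\eta).\tag{1}$$

A *meter* is a graph $H$ whose vertices, called *sites*, are placed so that adjacent sites are within distance 1 and all other pairs are at distance at least $2-\eta$. Suppose its domination number is $c+h$, where $c$ is known and $h\in\{0,\dots,t-1\}$ is hidden.

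Given an integer $K\ge3t$, put $W=4K^2$, $\omega=7K$ and $k_j=K-j+1$. We replace each site by a *clump* of distinct points, so that the distance between two points differs by at most $2\eta$ from that between their sites.

- Each meter site receives $\omega$ points.
- For $j\in[t]$, *group $j$* has $k_j$ *pairs* of sites. The two sites of a pair are at distance $\beta^{j-1}$. The group has $W$ points, spread as evenly as possible over its $2k_j$ sites.
- Each pair is at distance at least $10n$ from every other pair and from the meter, where $n=\omega|H|+tW$.

Set $k=c+K$ and $z=(t-1)W$.

The *weight* of a pair or site is its number of points. A pair of group $j$ has weight differing from $W/k_j$ by less than 2. We use three consequences.

- Pairs of group $j$ are strictly heavier than pairs of earlier groups, because $W/k_j-W/k_{j-1}\ge W/K^2=4$.
- Every selector site is strictly lighter than every pair. Indeed $k_t\ge2K/3$, so a site has weight below $3K+1$, while a pair has weight above $4K-2$.
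- Every pair has weight below $6K+2\le\omega$.

**Lemma 7.** *Let $j=h+1$. The instance is $\alpha$-stable and $n$-separated, its inliers are the meter and group $j$, and $|r^*-\beta^{j-1}|\le2\eta$.*

*Proof.* Open one point in each clump of a minimum dominating set of $H$, and one point in each pair of group $j$. This uses $c+h+k_j=k$ centers. It covers the meter and group $j$ with radius $\beta^{j-1}+2\eta$ and leaves $z$ points. Hence $r^*\le\beta^{j-1}+2\eta<2$.

Now take any solution of radius at most $R=\alpha(\beta^{j-1}+2\eta)$. Its balls of radius $R$ cover at least $n-z=\omega|H|+W$ points. By (1), $R<\beta^j-2\eta\le2-3\eta$. So a center in the meter reaches only its own clump and adjacent ones.

Call the pairs of groups $1,\dots,j$ and the single sites of later groups *items*. Since $R<\beta^j-2\eta$, a center in the selector reaches only one item. The $k_j$ pairs of group $j$ are strictly the heaviest items, and every item is lighter than $\omega$.

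Suppose the meter contains $c+h-i$ centers, with $i\ge1$. Their sites leave at least $i$ sites undominated, since otherwise adding the undominated sites would give a dominating set of size below $c+h$. At most $k_j+i$ centers lie in the selector. The number of covered points is then less than $\omega(|H|-i)+W+i\omega$, a contradiction.

So at most $k_j$ centers lie in the selector, and they cover at most $W$ points. Equality is required. It holds only if each pair of group $j$ is covered entirely by one center and the whole meter is covered. The other groups contain exactly $z$ points, so they form the outlier set. This proves stability.

Covering a pair with one center needs radius at least $\beta^{j-1}-2\eta$, which bounds $r^*$ from below. Finally, every inlier–outlier distance exceeds $9n>nr^*$. ∎

By (1), the value $r=\beta^{t-1}+2\eta$ lies in $[r^*,2r^*]$ for every $h$. Giving it to the algorithm reveals nothing.

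For a set $C$, let $X_j(C)$ count the centers within distance $2n$ of a point of group $j$. Put $\theta=1-\epsilon(t-1)$, so that $\varphi(t)=t\theta$. The hypotheses of Theorems 1 and 3 give $\theta>0$.

**Lemma 8.** *We have $\sum_jX_j(C)\le|C|$. If $C$ is $(n,\epsilon)$-preserving, then $X_{h+1}(C)\ge\theta(K-t)$.*

*Proof.* A center is within $2n$ of at most one pair, which gives the first claim. If $C$ is preserving, at least $W-\epsilon z=\theta W$ points of group $h+1$ are within $nr^*<2n$ of $C$. Each pair has weight below $W/k_t+2$. The number of pairs reached is therefore at least
$$\frac{\theta W}{W/k_t+2}\ge\theta\Bigl(k_t-\frac{2k_t^2}{W}\Bigr)\ge\theta(K-t).\qquad∎$$

### A Meter in Three Dimensions

Chains of points that are covered three at a time are a classical device in hardness proofs for geometric $k$-center (Megiddo and Supowit 1984; Feder and Greene 1988). We use closed chains to count cycles.

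**Lemma 9.** *Let $N\equiv2\pmod 6$ be large. Let each of $G_1,\dots,G_{t-1}$ be a graph on $[N]$ that is one cycle or two cycles of length $N/2$, and let $h$ of them be of the second kind. In $O(1)$ rounds one can construct a meter in $\mathbb R^3$ with $O(N^2)$ sites, and an integer $c$, such that the domination number is $c+h$.*

*Proof.* We first draw one graph $G$ in $\mathbb Z^3$. Number its edges $1,\dots,N$ lexicographically.

- A vertex $v$ with edges $e<f$ becomes the vertical path from $(v,0,e)$ to $(v,0,f)$. We *mark* the point $(v,0,e)$.
- An edge $e=\{u,v\}$ becomes the path with corners $(u,0,e)$, $(u,1,e)$, $(v,1,e)$, $(v,0,e)$.

Vertex paths have distinct first coordinates. Edge paths have distinct heights, and their interior lattice points have second coordinate 1. So the drawing consists of vertex-disjoint lattice cycles, one for each cycle of $G$, on at most $2N^2$ lattice points. Translate the drawing of $G_i$ by $(0,3i,0)$, so that all drawings are disjoint.

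Scale by a large constant $L$. Each lattice point of a drawing has two incident half-edges. Replace them by a *tile*: their union if they are collinear, and otherwise the quarter circle of radius $L/2$ tangent to both at their outer ends. The tiles form closed $C^1$ curves of curvature at most $2/L$.

Cut each tile into equal arcs. Their number is the least integer that is at least the tile's length and is congruent modulo 3 to 1 for a marked point, and to 0 otherwise. A tile has length at least $3L/4$, so each arc has length in $[1-4/L,\,1]$. The sites are the endpoints of arcs, and two sites are adjacent if they bound an arc. Adjacent sites are thus within distance 1.

Consider two nonadjacent sites. Suppose first that they lie in the same tile or in consecutive tiles. They are joined by a piece of curve of length $\ell\in[2-8/L,\,2L]$. Projecting onto the tangent at the midpoint of this piece shows that their distance is at least
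$$2\int_0^{\ell/2}\cos(2u/L)\,du=L\sin(\ell/L).$$
By concavity, this is smallest at an end of the range of $\ell$. For large $L$ it is at least $2-\eta$.

Otherwise they lie in tiles of nonconsecutive lattice points. The half-edges of these points lie on disjoint lattice edges, or are the far halves of two edges with a common end. They are therefore at least $L/\sqrt2$ apart. Each tile stays within $0.15L$ of its half-edges, so the sites are at least $0.4L\ge2$ apart. Hence we have a meter.

A cycle of length $m$ in $G_i$ becomes a cycle whose number of sites is congruent to $m$ modulo 3. A cycle on $M$ sites has domination number $\lceil M/3\rceil$. Let $M_i$ be the total number of sites of $G_i$. Since $N\equiv2$ and $N/2\equiv1\pmod3$, the graph $G_i$ contributes $(M_i+1)/3$ if it is one cycle and $(M_i+4)/3$ if it is two. Take $c=\sum_i(M_i+1)/3$.

The tile at a lattice point $(v,\cdot,e)$ depends only on the two edges of $v$ and the two ends of $e$. Sorting and broadcasting therefore produce all tiles, and prefix sums give the $M_i$. ∎

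### The Reduction

Apply the selector construction to this meter with $K=\lceil N^2\log N\rceil$. Place the pairs at intervals of $20n$ along the negative first axis. Choose each clump from a grid of spacing $1/\mathrm{poly}(N)$ within distance $\eta$ of its site. Then
$$k=(1+o(1))K,\qquad z=\Theta(k^2),\qquad n=\Theta(N^4\log^2N),$$
and the aspect ratio is polynomial. The points are generated and placed on machines in a fixed order in $O(1)$ rounds. Since $\delta<1/4$, we have $n^\delta=O(N^{\delta'})$ for some $\delta'<1$.

Let $\mathcal A$ be an algorithm as in part 1 of Theorem 1. For its output $C$, define $Y_j=X_j(C)/K$ if $|C|\le\kappa k$, and $Y_j=0$ otherwise. Let $\mathcal D_h$ be the distribution of instances in which $G_1,\dots,G_h$ are uniform two-cycle graphs and the others are uniform one-cycle graphs, all independent. Put $\xi=p\theta-\kappa/t>0$.

---

**Algorithm 1: CYCLES$(G)$**

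**Input:** One cycle on $[N]$, or two cycles of length $N/2$.
**Output:** "one" or "two".

1. For each $h\in[t-1]$, draw $O(\log N)$ independent instances from $\mathcal D_{h-1}$.
2. Draw equally many further instances in the same way, but with $G_h$ replaced each time by a fresh uniform relabeling of $G$.
3. Run $\mathcal A$ on all instances in parallel. For every $h$ and $j$, compute the mean of $Y_j$ in each of the two samples.
4. Return "two" if the two means differ by more than $\xi/(2t)$ for some $h$ and $j$. Otherwise return "one".

---

*Proof of Theorem 1.* We use a standard hybrid argument. Let $\mu_j(h)$ be the expectation of $Y_j$ under $\mathcal D_h$. Every instance satisfies the promise, by Lemma 7. Lemma 8 then gives
$$\mu_j(j-1)\ge p\theta-o(1)\quad(j\in[t]),\qquad\sum_j\mu_j(0)\le\kappa+o(1).$$
Some $j$ has $\mu_j(0)\le\kappa/t+o(1)$, and so $\mu_j(j-1)-\mu_j(0)\ge\xi-o(1)$. This difference telescopes into at most $t-1$ steps. For large $N$, some $h\in[t-1]$ therefore satisfies
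$$\mu_j(h)-\mu_j(h-1)\ge\xi/t.\tag{2}$$

The sample in step 2 comes from $\mathcal D_{h-1}$ if $G$ is one cycle, and from $\mathcal D_h$ if it is two. The variables $Y_j$ are bounded by a constant. By Hoeffding's inequality, with high probability every sample mean is within $\xi/(5t)$ of its expectation.

If $G$ is one cycle, all differences are then at most $2\xi/(5t)$. If it is two, (2) gives a difference of at least $3\xi/(5t)$. So Algorithm 1 is correct with high probability.

Uniform relabelings are obtained by sorting random $O(\log N)$-bit keys, which are distinct with high probability. Algorithm 1 thus uses $O(1)$ rounds more than $\mathcal A$, with local space $O(N^{\delta'})$ and polynomial total space. Conjecture 5 gives $\Omega(\log N)=\Omega(\log n)$ rounds.

For part 2, note that $\alpha^2<2$, and use the construction with two groups and $G_1=G$. By Lemma 7, $Z^*$ is group 2 if $G$ is one cycle and group 1 otherwise. A majority over $O(\log N)$ parallel runs decides which. ∎

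## A Matching Constant-Round Algorithm

Replacing $\alpha$ by $\min\{\alpha,2\}$ preserves the hypotheses of Theorem 2, so assume $\alpha\le2$. Choose a small rational $\eta>0$, unrelated to the previous section, and put
$$\alpha'=\frac{\alpha}{(1+\eta)(1+2\eta)},\qquad\Lambda=\frac{(1+\eta)(2+\eta)}{\alpha}>1 .$$
Since $\alpha>1$ and $\alpha^{T+1}>2$, we can arrange that
$$\alpha'\ge1,\qquad(\alpha')^T\ge\Lambda,\qquad(1+\eta)(2+\eta)\Lambda\le4-6\eta.\tag{3}$$
Let $w\ge0$ be the largest integer with $(1+\eta)^{w}\le\alpha'$.

We try the radii $r_i=(1+\eta)^i$ for $0\le i\le\lceil\log_{1+\eta}\Delta\rceil+w$. At radius $r_i$, partition space into grid cells of side $\eta r_i/d$, so that each has diameter at most $\eta r_i$. Two cells are *near* if their distance is at most $r_i$. The *count* of a nonempty cell is the number of points in cells near it. The *score* of a point is the largest count of a nonempty cell near its own.

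---

**Algorithm 2: KEEP$(P,k,z)$**

**Input:** An $\alpha$-stable, 4-separated instance.
**Output:** A set of centers, and also $Z^*$ if $T=1$.

1. For each $i$, let $I_i$ be the $n-z$ points of highest score at radius $r_i$, breaking ties by index.
2. Pick one point of $I_i$ from each cell that has one. Let $S_i$ be a maximal subset of these points with pairwise distances above $2r_i$.
3. Call $i$ *admissible* if all of the following hold:
   - $I_i=I_{i+1}=\dots=I_{i+w}$;
   - $|S_i|\le k$;
   - no cell meeting $I_i$ is within distance $(4-6\eta)r_i$ of a cell meeting $P\setminus I_i$.
4. Let $i_0$ be the least admissible index. Let $\mathcal L$ be the family of distinct sets $I_i$ with $i$ admissible and $r_i<\Lambda r_{i_0}$.
5. If $T=1$, return $S_{i_0}$ and $P\setminus I_{i_0}$.
6. Partition the union of $\mathcal L$ into blocks as in Lemma 12.
7. Drop some blocks as in the proof of Theorem 2, and return the centers of the others.

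---

### Listing the Possible Inlier Sets

The exchange argument in the next lemma is the one that Chekuri and Gupta (2018) use to show that balls around outliers are small. Separation lets us apply it at every $\alpha>1$.

**Lemma 10.** *If $r^*\le r_i$ and $(1+2\eta)r_i\le\alpha r^*$, then $I_i=P_{opt}$.*

*Proof.* Fix an optimal center set $C^*$. For each of its centers, count the inliers that it alone covers at radius $r^*$. Let $\lambda$ be the least of these numbers, attained at $c$. Every inlier is within $r^*$ of a center whose $r^*$-ball has at least $\lambda$ points. So every inlier has score at least $\lambda$.

Let $q$ be an outlier. By separation, $B(q,\alpha r^*)$ contains only outliers. If it had at least $\lambda$ points, replacing $c$ by $q$ would leave at most $z$ points uncovered at radius $\alpha r^*$, with $q$ covered. This contradicts stability, so $|B(q,\alpha r^*)|<\lambda$.

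Points in near cells are within $(1+2\eta)r_i\le\alpha r^*$ of each other. A nonempty cell near the cell of an outlier therefore contains an outlier $q$, and its count is at most $|B(q,\alpha r^*)|<\lambda$. So every outlier has score below $\lambda$. ∎

**Lemma 11.** *An admissible index exists, and $r_{i_0}<(1+\eta)r^*$. Moreover, $P_{opt}\in\mathcal L$ and $|\mathcal L|\le T$.*

*Proof.* Let $i^*$ be the least index with $r_{i^*}\ge r^*$, so that $r_{i^*}<(1+\eta)r^*$. We check the three conditions of step 3.

- By the choice of $w$, Lemma 10 applies to $i^*,\dots,i^*+w$. All these sets equal $P_{opt}$.
- No two points of $S_{i^*}$ share an optimal center, so $|S_{i^*}|\le k$.
- Inlier–outlier distances exceed $4r^*>(4-4\eta)r_{i^*}$, so the corresponding cells are more than $(4-6\eta)r_{i^*}$ apart.

Thus $i^*$ is admissible, and $i_0\le i^*$.

The pair $(S_{i_0},P\setminus I_{i_0})$ is a solution of radius at most $(2+\eta)r_{i_0}$. If this is at most $\alpha r^*$, stability gives $I_{i_0}=P_{opt}$. Otherwise $r_{i^*}<(1+\eta)r^*<\Lambda r_{i_0}$, and $I_{i^*}=P_{opt}$ is listed.

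Admissible indices with different sets differ by at least $w+1$, and $(1+\eta)^{w+1}>\alpha'$. A list of $T+1$ sets would need an index with $r_i\ge(\alpha')^Tr_{i_0}\ge\Lambda r_{i_0}$, which step 4 excludes. ∎

### Dividing the Centers Among the List

The *type* of a point is the family of listed sets that contain it.

**Lemma 12.** *The union of $\mathcal L$ can be partitioned into blocks, each with a center, with the following properties. All points of a block have the same type and are within $4r^*$ of its center. Each listed set contains at most $k$ blocks.*

*Proof.* For each listed set, fix an index $i$ that lists it, and assign each of its points to a nearest point of $S_i$. This gives at most $k$ clusters. Their radius is at most $(2+\eta)r_i<(2+\eta)\Lambda r_{i_0}$. By (3) and Lemma 11, this is at most both $4r^*$ and $(4-6\eta)r_{i_0}$.

By step 3, every listed set is more than $(4-6\eta)r_{i_0}$ from its complement. So every point has the same type as its cluster center. The points of a nonempty type $J$ are therefore a union of clusters of $I$, for each $I\in J$. As the blocks of type $J$, take these clusters for the $I\in J$ that has the fewest. Summing over types, no listed set contains more blocks than it had clusters. ∎

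**Lemma 13.** *There are numbers $q_B\in[0,1]$, one for each block $B$, such that*
$$\sum_{B\subseteq I}q_B|B|\le\epsilon z\quad(I\in\mathcal L),\qquad\sum_B(1-q_B)\le k\max_{1\le x\le T}\varphi(x).$$

*Proof.* Minimize $\sum_B(1-q_B)$ subject to the first constraints. By linear programming duality, the minimum equals the maximum over $y\ge0$ of
$$D(y)=\sum_B\min\Bigl\{1,\ |B|\sum_{I\supseteq B}y_I\Bigr\}-\epsilon z\sum_Iy_I .$$
Since $D(0)=0$, assume $Y=\sum_Iy_I>0$. Put $a_B=\sum_{I\supseteq B}y_I/Y$ and $u_B=Y|B|$.

Each listed set contains at most $k$ blocks and omits exactly $z$ points. Averaging these facts with weights $y_I/Y$ gives
$$\sum_Ba_B\le k,\qquad\sum_B|B|(1-a_B)\le z .$$
Hence
$$D(y)\le\sum_B\bigl[\min\{1,u_Ba_B\}-\epsilon u_B(1-a_B)\bigr].$$

A term can be positive only if $a_B>0$. As a function of $u_B\ge 0$, it is then largest at $0$ or at $1/a_B$. So a positive term is at most $1+\epsilon-\epsilon/a_B$.

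Let $M\le Tk$ be the number of positive terms. By Cauchy–Schwarz, the sum of $1/a_B$ over them is at least $M^2/k$. Therefore
$$D(y)\le(1+\epsilon)M-\epsilon M^2/k=k\,\varphi(M/k).$$
Since $\varphi$ is increasing on $[0,1]$, the bound follows. ∎

*Proof of Theorem 2.* If $\alpha>\sqrt2$, take $T=1$. Lemma 11 gives $I_{i_0}=P_{opt}$, and $S_{i_0}$ covers it with radius below $(2+\eta)(1+\eta)r^*$. For small $\eta$ this is at most $\min\{4,2+\gamma\}\,r^*$.

For $T\ge2$, let $b=\lceil k/\sqrt s\rceil$. Sort the blocks of each type by size. For each type and each multiple $m$ of $b$, record the total size of its $m$ smallest blocks. This table has at most $T\sqrt s+2^T$ entries, so it fits on one machine. By exhaustive search, that machine picks one multiple for each type. It maximizes the number of dropped blocks, subject to dropping at most $\epsilon z$ points from each listed set.

To bound the result, take $q$ from Lemma 13. For each type $J$, round $\sum_{B\text{ of type }J}q_B$ down to a multiple of $b$, and drop that many smallest blocks. Their total size is at most $\sum_{B\text{ of type }J}q_B|B|$, so this choice is feasible. It keeps at most $\sum_B(1-q_B)+2^Tb$ blocks.

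Since $P_{opt}\in\mathcal L$, the centers of the kept blocks are $(4,\epsilon)$-preserving. For $\epsilon=0$, there are at most $Tk$ blocks in all.

It remains to count rounds. The $O(\log n)$ radii are handled in parallel. Each cell is within distance $4r_i$ of only $O(1)$ cells, so counts, scores, cluster assignments and the tests of step 3 reduce to sorting and aggregation. We compute $S_i$ by the grid method of Czumaj et al. (2025): color the cells periodically with $O(1)$ colors so that cells of one color are more than $2r_i$ apart, and run the greedy algorithm one color at a time. The remaining steps use sorting, prefix sums and broadcasting. This takes $O(1)$ rounds and $\widetilde O(n)$ total space. ∎

### Instances That Are Not Stable

A single application of the weight truncation of Wu et al. (2025) attains the order of the lower bound on arbitrary instances.

**Proposition 14.** *Let $\epsilon>0$ and let $d$ be fixed. Given any instance in $\mathbb R^d$ and $r\in[r^*,2r^*]$, one can find in $O(1)$ rounds at most $k+k/\epsilon$ centers that are $(20,\epsilon)$-preserving for the inliers of every optimal solution.*

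*Proof.* Use cells of side $r/d$, and call two cells near if they are within distance $r$. Pick a point from each nonempty cell whose count exceeds $\tau=\epsilon z/k$. Return a maximal subset of these points with pairwise distances above $8r$, computed by coloring as above.

The $3r$-balls around the returned points each contain more than $\tau$ points, and they are more than $2r$ apart. Fix an optimal solution. Each of its clusters meets at most one ball. So at most $k$ balls contain an inlier, and at most $z/\tau=k/\epsilon$ contain none.

A cluster with more than $\tau$ points has its center in a cell of count above $\tau$, so it is covered within $10r\le20r^*$. The remaining clusters contain at most $k\tau=\epsilon z$ points. ∎

## General Metrics

Call a language *$m$-membership comparable* if a polynomial-time algorithm, given any $m$ strings, outputs a vector in $\{0,1\}^m$ that is not their membership vector. We use the theorem that if SAT is $m$-membership comparable for a constant $m$, then P = NP (Beigel, Kummer, and Stephan 1995; Ogihara 1995).

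*Proof of Theorem 3.* For the upper bound, run Algorithm 2 sequentially with single points as cells and with $b=1$. Lemmas 10–13 use only the triangle inequality and the bound on cell diameters.

For the lower bound, associate a graph with each 3-CNF formula on $v\ge1$ variables. It has a triangle $\{x_i,\bar x_i,y_i\}$ for each variable and a vertex for each clause, adjacent to that clause's literals. One further vertex is adjacent to all literals and all clauses.

A dominating set must meet every triangle, in order to dominate $y_i$. One of size $v$ exists exactly when the formula is satisfiable, and one of size $v+1$ always exists.

Given $t-1$ formulas, take the disjoint union of their graphs, with distance 1 between adjacent vertices and 2 otherwise. This is a meter with domination number $c+h$, where $c$ is the total number of variables and $h$ is the number of unsatisfiable formulas. Build the selector with distance $\eta$ inside clumps and $10n$ between different pairs and between a pair and the meter.

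Since $\kappa<t\theta$, we can choose $K=O(c)$ with $K\ge3t$ and $\kappa(c+K)<t\theta(K-t)$. Given an $(n,\epsilon)$-preserving set $C$ of at most $\kappa k$ centers, the first part of Lemma 8 yields a $j$ with $X_j(C)<\theta(K-t)$. The second part then shows that $h\ne j-1$.

So any vector with exactly $j-1$ zeros is not the membership vector of the formulas. Thus 3-SAT, and hence SAT, is $(t-1)$-membership comparable, and P = NP. Finally, $Z^*$ reveals $h$ by Lemma 7, so computing it is NP-hard. ∎

## Conclusion

Under the one-versus-two-cycles conjecture, and for local space $n^\delta$ with $\delta<1/4$, the factor $k/\epsilon$ in the inlier guarantee of Wu et al. (2025) cannot be removed in $o(\log n)$ rounds. Their polylogarithmic factor can be removed once $r^*$ is known within a factor 2. On separated instances in three or more fixed dimensions, the number of centers needed is governed by $\lfloor\log_\alpha2\rfloor$, and exact recovery becomes possible in constant rounds as $\alpha$ passes $\sqrt2$. We leave open the lower bound in the plane, the range $\delta\ge1/4$, and the exact answer at the boundary values $\alpha=2^{1/j}$.
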